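# Minimax coefficient estimation, up to a logarithm, in functional linear quantile regression with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to one logarithmic factor, how accurately the coefficient function in functional linear quantile regression can be estimated. The covariance operator is unknown and need not be related to the wavelet basis. The coefficient ranges over any compact symmetric convex class, such as a wavelet LASSO ball or a Besov ball, and the loss is any seminorm continuous on that class. We assume fully observed, square-integrable predictors satisfying a fourth-moment condition, and i.i.d. errors whose density is Lipschitz and positive at the target quantile. The lower bound also needs a Kullback–Leibler condition, which normal mixtures and the Cauchy law satisfy. The rate is given by local entropy numbers. It is attained by a quantile fit followed by one convex program. The same argument gives the minimax risk of linear inverse problems over such classes, up to a logarithm for Gaussian noise and up to a universal constant for worst-case sub-Gaussian noise. We also show that attaining the rate over the LASSO ball in polynomial time, for every covariance, would solve a planted sparse vector problem that is believed to be hard.

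**KEYWORDS** Quantile regression; wavelets; LASSO; functional data analysis; minimax rate; inverse problem

## 1. Introduction

When a clinical score is regressed on a curve, such as a brain signal recorded over time, the main object of interest is often the coefficient function. It shows which parts of the curve matter. This function may have sharp local features and the response may have heavy tails, which makes wavelets and quantile regression a natural combination.

Let $y_i$ be a scalar response, $\boldsymbol u_i\in\mathbb R^p$ a vector of scalar covariates and $z_i\in L^2[0,1]$ a functional predictor. For a fixed $\tau\in(0,1)$ the model is

$$y_i=\alpha_\tau+\boldsymbol u_i^{\mathrm T}\boldsymbol\delta+\int_0^1 z_i(t)\eta(t)\,\mathrm dt+\varepsilon_i,\qquad \Pr(\varepsilon_i\le0)=\tau,\quad i=1,\dots,n. \tag{1}$$

Wang et al. [1], following the least squares method of [2], estimate $\eta$ by a quantile LASSO on $m$ wavelet coefficients; see [3] for several predictors. They bound the integrated squared error (ISE) by $O_p(m/n)$ plus an approximation term. They assume that $\|z_i\|_2<M$ and that the Gram matrix of the wavelet coefficients has eigenvalues above $c_1>0$. Taking traces gives $m\le M^2/c_1$, so these assumptions cannot hold as the resolution grows. Estimation of $\eta$ is an ill-posed problem. This raises the question studied here: what accuracy is possible for the covariance that the curves actually have?

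Most known rates tie the smoothness of $\eta$ to the covariance. Smoothness is measured in the principal component basis in [4–7]. Wavelet theory for inverse problems assumes that the operator is almost diagonal in the wavelet basis, possibly with spatial weights [8,9]. Without such a link, general answers are available in three situations.

- For prediction loss, the rate is given by metric entropy [10–12]. Over an $\ell_1$ ball it is nearly attained in polynomial time for every design [13].
- For a single linear functional, it is given by a modulus of continuity [14].
- For ellipsoids and related classes defined by quadratic constraints, with losses of a similar form, linear and polyhedral estimates are nearly minimax [15–17].

None of these covers the ISE over a wavelet $\ell_1$ ball. To our knowledge, its minimax rate for a general covariance has not been determined, even with Gaussian errors.

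In this article we determine that rate up to a logarithm. Under the assumptions of Section 3, the answer holds for every covariance, every compact symmetric convex class and every continuous seminorm loss. Consider the coefficients about which the sample carries roughly $k$ bits of information, and let $\omega_k$ be the accuracy with which they can be described by $k$ bits. Fano's inequality shows in the usual way that the minimax error is at least of order $\max_k\omega_k$. Our main contribution is the converse: an error of order $\omega_1+\omega_2+\omega_4+\cdots$, a sum of $O(\log n)$ terms, can always be attained.

Several ingredients come from earlier work. Fitting a signal under a residual norm designed for the loss is the idea behind the polyhedral estimate [16]. Our norm is built from a mixture of exponential statistics in the manner of [18]. Bounding conditional means by entropy, and chaining such bounds, appear in [19,20]. Linearizing the quantile score at a pilot fit is standard, see [21], and we use the small-ball method of [22]. The new steps are Lemmas A.1(ii) and A.2. They show that a good residual norm always exists and that its accuracy matches the Fano bound.

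Section 2 defines the rate and the estimator, and Section 3 states the main theorems. Section 4 concerns computation. Section 5 gives examples, including two covariances with the same eigenvalues and different minimax exponents. Section 6 concludes. All proofs are in the appendices.

## 2. Constrained estimation in functional linear quantile regression

### 2.1. Wavelet classes and local entropy numbers

Put $x_i=(1,\boldsymbol u_i,z_i)$ and $\theta=(\alpha_\tau,\boldsymbol\delta,\eta)$. These are elements of $\mathcal H=\mathbb R^{1+p}\oplus L^2[0,1]$, and (1) reads $y_i=\langle x_i,\theta\rangle+\varepsilon_i$. Let $\Gamma=E(x_i\otimes x_i)$ and $|\theta|_\Gamma^2=E\langle x_i,\theta\rangle^2$. We write $|\cdot|$ for the Euclidean norm.

The parameter lies in a convex set $\Theta=-\Theta\subset\mathcal H$. The error is measured by a seminorm $\|\cdot\|$ defined on a subspace containing $\Theta$. Throughout, $\Theta$ is compact for the norm $\|\cdot\|_{\mathcal H}+\|\cdot\|$, and $\|\cdot\|$ does not vanish identically on $\Theta$.

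For example, let $\beta_j\in\mathbb R^{2^j}$ contain the level-$j$ coefficients of $\eta$ in an orthonormal wavelet basis. With the scalar coefficients bounded, $\Theta$ may be the LASSO ball $\|\boldsymbol\beta\|_1\le R$ on $m$ coefficients, or the Besov ball $\|\beta_j\|_1\le R2^{-j(s-1/2)}$ with $s>1/2$. The choice $\|\theta\|=\|\eta\|_2$ gives the root ISE. One may also take $|\delta_1|$ or, on sufficiently smooth classes, $|\eta(t_0)|$ or $\sup_t|\eta(t)|$.

The entropy number $e_k(T)$ is the infimum of the radii $r$ for which $2^{k-1}$ balls of $\|\cdot\|$-radius $r$ cover $T$. For symmetric $T$ we have $e_1(T)=\sup_{\theta\in T}\|\theta\|$. Let $\mathcal K_n$ be the set of powers of two in $[1,n^2]$, and define

$$T(k)=\{\theta\in\Theta:\ n|\theta|_\Gamma^2\le k\},\qquad \omega_k=e_k(T(k)), \tag{2}$$

$$\underline r_n=\max_{k\in\mathcal K_n}\omega_k,\qquad \bar r_n=\sum_{k\in\mathcal K_n}\omega_k. \tag{3}$$

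If $\|\cdot\|$ comes from a semi-inner product, as for the ISE, we use instead the smaller value $\bar r_n=(\sum_{k\in\mathcal K_n}\omega_k^2)^{1/2}$.

### 2.2. The estimator

Let $\mu$ be a finitely supported probability measure on a Euclidean space. For a vector $v$ in that space set

$$\Lambda_\mu(v)=\int\cosh\langle h,v\rangle\,e^{-|h|^2/2}\,\mu(\mathrm dh),\qquad N_\mu(v)=\inf\{t>0:\Lambda_\mu(v/t)\le e\}.$$

Given a bounded linear map $X$ from $\mathcal H$ to that space, let

$$\varrho(\mu)=\sup\{\|w\|:\ w\in\Theta,\ N_\mu(Xw)\le1\}.$$

Enumerate the measures $\mu$ with rational atoms and weights. Take the first one for which $\varrho(\mu)$ is at most twice its infimum, and call the resulting $N=N_\mu$ the *residual norm* for $X$. It depends only on $X$, $\Theta$ and the loss. The choice is measurable because $\varrho(\mu)$ is upper semicontinuous in $X$.

Take three disjoint subsamples $I_1,I_2,I_3$, each of size $n_1=\lfloor n/3\rfloor$.

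**Step 1.** With the check function $\rho_\tau(r)=r(\tau-1\{r<0\})$, compute

$$\tilde\theta\in\arg\min_{\vartheta\in\Theta}\sum_{i\in I_1}\rho_\tau(y_i-\langle x_i,\vartheta\rangle).$$

For the LASSO ball this is a constrained form of the single-level estimator of [1].

**Step 2.** Estimate the error density at zero by

$$\hat f=\frac{\#\{i\in I_2:|y_i-\langle x_i,\tilde\theta\rangle|\le n^{-1/4}\}}{2n_1n^{-1/4}}.$$

**Step 3.** Let $X\vartheta=(\langle x_i,\vartheta\rangle)_{i\in I_3}$ and $\psi=(\tau-1\{y_i\le\langle x_i,\tilde\theta\rangle\})_{i\in I_3}$. With $N$ the residual norm for $X$, compute

$$\hat\theta\in\arg\min_{\vartheta\in\Theta}N\big(\psi-\hat fX(\vartheta-\tilde\theta)\big). \tag{4}$$

Neither $\Gamma$ nor the error distribution is used.

### 2.3. Tuning parameter selection

The radius or smoothness of the class is usually unknown. Suppose that we have candidates $\Theta_1\subset\dots\subset\Theta_M$, for instance LASSO balls of increasing radius. Run Steps 1 and 2 with $\Theta_M$, let $N_l$ be the residual norm for $\Theta_l$, and fix $t\ge2$. Find the smallest class containing some $\vartheta$ with

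$$\max_{l\le M}N_l\big(\psi-\hat fX(\vartheta-\tilde\theta)\big)\le t+\sqrt{\log M}. \tag{5}$$

Let $\check\theta$ be such a $\vartheta$, or zero if there is none.

## 3. Theoretical properties

Fix a constant $L\ge1$. We use the following assumptions.

**A1.** The errors are i.i.d. and independent of the predictors. Their density $f$ is $L$-Lipschitz and $f(0)\ge1/L$.

**A2.** The $x_i$ are i.i.d., $E\|x_i\|_{\mathcal H}^2\le L$, and $E\langle x_i,v\rangle^4\le L|v|_\Gamma^4$ for all $v\in\mathcal H$.

**A3.** The class $\Theta$ and the loss are as in Section 2.1, and $\|\theta\|_{\mathcal H}\le L$ on $\Theta$.

**A4.** $\int f(y)\log\{f(y)/f(y+t)\}\,\mathrm dy\le Lt^2$ for all $t$.

No moment of the errors is required. For a suitable $L$, A1 and A4 hold for finite normal mixtures and for the Cauchy law, since $(\log f)''$ is then bounded below. Similarly, A2 holds for every Gaussian element of $L^2[0,1]$, with or without bounded scalar covariates independent of it. This covers the predictors and errors simulated in [1]. There is no condition on the eigenfunctions of $\Gamma$, and none on its eigenvalues beyond the bound on their sum.

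**Theorem 3.1:** *Let $n\ge3$. There are constants $c,C>0$, depending only on $L$, such that the following hold.*

*(a) Under A1–A3, the estimator (4) satisfies, for every $t>0$,*

$$\sup_{\theta\in\Theta}\Pr\big(\|\hat\theta-\theta\|>t\,\bar r_n\big)\le C\big(t^{-1}+n^{-1/4}\big).$$

*(b) Under A1–A4, every estimator $\theta^*$, even one that knows $f$ and the law of the predictors, satisfies*

$$\sup_{\theta\in\Theta}\Pr\big(\|\theta^*-\theta\|\ge c\,\underline r_n\big)\ge\tfrac14.$$

The proof is in Appendix 2. We always have $\bar r_n\le(1+2\log_2n)\underline r_n$. For the ISE, the minimax rate lies between $\underline r_n^2$ and $\underline r_n^2\log n$.

The two bounds have the same order whenever the $\omega_k$ decay geometrically along $\mathcal K_n$ on both sides of their maximum. For a single linear functional, $\omega_k\le2^{1-k}\sqrt k\,\omega_1$, so the exact order is the modulus of continuity $\omega_1$, as in [14]. If $\Theta$ lies in an $m$-dimensional space on which $|\theta|_\Gamma^2\ge c_1\|\theta\|_{\mathcal H}^2$, a volume bound gives $\bar r_n^2\le Cm/(c_1n)$ for the ISE. This is the estimation term in [1].

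**Theorem 3.2:** *Suppose that A1 and A2 hold and that each of $\Theta_1\subset\dots\subset\Theta_M$ satisfies A3. Let $\bar r_n(\Theta_l)$ be the upper rate for $\Theta_l$. Then, for $n\ge3$, every $l$ and every $\theta\in\Theta_l$, the estimator of Section 2.3 satisfies*

$$\Pr\Big(\|\check\theta-\theta\|>C\big(t+\sqrt{\log M}\big)\bar r_n(\Theta_l)\Big)\le C\big(t^{-1}+n^{-1/4}\big),$$

*where $C$ depends only on $L$.*

A grid of $O(\log n)$ radii therefore costs at most a factor of order $\sqrt{\log\log n}$.

The argument also applies to the general linear inverse problem

$$Y=X\theta+\xi,\qquad\theta\in\Theta,$$

where $X:\mathcal H\to\mathbb R^n$ is any fixed bounded linear map. Call $\xi$ *sub-Gaussian* if $Ee^{\langle h,\xi\rangle}\le e^{|h|^2/2}$ for all $h$. Its coordinates may be dependent. Define

$$S(X)=\sup\{E\|w\|:\ w\text{ is a random element of }\Theta\text{ and }Xw\text{ is sub-Gaussian}\}.$$

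Let $R_{\mathrm G}=\inf_{\theta^*}\sup_{\theta\in\Theta}E\|\theta^*-\theta\|$ when $\xi\sim N(0,I)$. Let $R_{\mathrm{sg}}$ be the same quantity when the supremum also runs over all sub-Gaussian laws of $\xi$. Define $\underline r(X)$ and $\bar r(X)$ as in Section 2.1, with $|X\theta|^2$ in place of $n|\theta|_\Gamma^2$.

**Theorem 3.3:** *For every such $X$, and every class and loss as in Section 2.1,*

$$\tfrac12S(X)\le R_{\mathrm{sg}}\le20\,S(X),\qquad c\,\underline r(X)\le R_{\mathrm G}\le R_{\mathrm{sg}}\le300\,\bar r(X),$$

*where $c>0$ is universal. The upper bounds are attained by minimizing $N(Y-X\vartheta)$ over $\vartheta\in\Theta$.*

Thus constrained minimization of a suitable convex function of the residuals is minimax within a factor of 40 against sub-Gaussian noise. Moreover, no sub-Gaussian noise is harder than Gaussian noise by more than a logarithmic factor.

## 4. Computation

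Once $\mu$ is given, (4) is a convex program. However, $\mu$ may have very many atoms, and we give no efficient way of finding it. The next theorem suggests that no efficient method exists in general, even for the LASSO ball.

In the *planted sparse vector problem* one observes independent vectors $b_i=s_iu+g_i\in\mathbb R^d$. Here $u$ is an unknown unit vector and $g_i\sim N(0,I-uu^{\mathrm T})$. Independently, $s_i$ is drawn from $N(0,1/q)$ with probability $q$ and is zero otherwise. The goal is to recover the direction of $v=(s_1,\dots,s_m)$. Spectral methods succeed when $qd\ll\sqrt m$, up to logarithms. Lower bounds for low-degree polynomials indicate hardness when $qd\gg\sqrt m$ [23]. We take $d=\lfloor m^{9/10}\rfloor$ and $q=m^{-1/10}$, well inside the latter range.

**Theorem 4.1:** *Consider model (1) with no intercept or scalar covariates and with $N(0,1)$ errors. Let the curves have $m$ wavelet coefficients with law $N(0,\Gamma)$, let $\Theta=\{\|\boldsymbol\beta\|_1\le1\}$, and let the loss be the root ISE. Suppose that a polynomial-time procedure, given $\Gamma$ and the data, has error at most $m^{1/40}\underline r_n$ with probability at least $3/4$, for all large $m$, $n=m^4$, all $\boldsymbol\beta\in\Theta$ and all $\Gamma$ of trace at most one.*

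*Then a polynomial-time algorithm, given $b_1,\dots,b_{2m}$, returns $m$ vectors of which, with probability tending to one, at least one has absolute cosine $1-o(1)$ with $v$.*

This contrasts with prediction over the same ball, where near-minimax accuracy is available in polynomial time [13].

## 5. Examples

In both examples the curves are centred Gaussian, the errors are $N(0,1)$ and the loss is the root ISE. Coefficients that are not mentioned are zero.

### 5.1. Equal eigenvalues, different rates

Let $s>1/2$ and $b\ge a>1/2$, and take the Besov ball

$$\Theta=\{\|\beta_j\|_1\le2^{-j(s-1/2)},\ j\ge1\}.$$

Different wavelet levels of $z$ are independent. At level $j$ the covariance is $2^{-2jb}$ times the identity on a subspace $E_j\subset\mathbb R^{2^j}$ of dimension $2^{j-1}$, and $2^{-2ja}$ times the identity on $E_j^\perp$. We compare two choices.

I. Each $E_j$ is a coordinate subspace.

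II. Each $E_j$ satisfies $2^{j/2}|v|\le C\|v\|_1$ for $v\in E_j$. Such subspaces exist, with a universal $C$, by Kashin's theorem [24].

**Proposition 5.1:** *Up to powers of $\log n$, both $\underline r_n^2$ and $\bar r_n^2$ are of order $n^{-\gamma}$, where*

$$\gamma=\min\Big\{\frac{2s}{2s+2b+1},\ \frac{2s-1}{2s+2\nu-1}\Big\},$$

*with $\nu=b$ in case I and $\nu=a$ in case II.*

For $a=b$ these are the familiar exponents for homogeneous operators. For $s=1$, $a=1$ and $b=2$, the minimax ISE is $n^{-1/5}$ in case I and $n^{-2/7}$ in case II, up to logarithms. The two covariances have identical eigenvalues at every level. Hence no condition on eigenvalues alone can determine the rate.

### 5.2. The logarithm is needed

Let $J=\lfloor\frac14\log_2n\rfloor$ with $n\ge16$. For $0\le j<J$, let the level-$j$ coefficients of $z$ have variance $J2^j/n$, all coefficients being independent. On these levels put

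$$\Theta'=\Big\{\max_j|\beta_j|^2\le1/J\Big\},\qquad\Theta''=\Big\{\sum_j|\beta_j|^2\le1/J\Big\}.$$

Assumptions A1–A4 hold with $L$ independent of $n$.

**Proposition 5.2:** *The minimax expected ISE is at least $c\,\underline r_n^2\log n$ over $\Theta'$, and at most $C\bar r_n^2/\log n$ over $\Theta''$.*

So for the ISE each bound in Theorem 3.1 is attained, and neither can be replaced by the other.

## 6. Conclusion

Under A1–A4, the local entropy numbers (2) determine the minimax error in functional linear quantile regression up to one logarithm. They take the place of eigenvalue assumptions, and they apply equally to integrated, uniform and pointwise error. Cauchy errors obey the same bounds as normal errors. The LASSO constraint can be kept, provided that the final fit uses a residual norm adapted to the design.

Several questions remain. Theorem 3.3 removes the logarithm for worst-case sub-Gaussian noise, but we do not have a formula that is exact up to constants for independent errors. Our proofs use convexity and symmetry of the class, identically distributed errors and fully observed curves. It would also be useful to identify covariances for which a good residual norm can be computed efficiently.

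## Appendices

### Appendix 1. Two lemmas

In this appendix $X:\mathcal H\to\mathbb R^n$ is fixed and $S=S(X)$. The sets $T(k)$ and numbers $\omega_k$ are defined with $|X\theta|^2$ in place of $n|\theta|^2_\Gamma$. Since $\Theta$ is compact and convex, conditional expectations of $\Theta$-valued random elements lie in $\Theta$.

Some $\theta\in\Theta$ has $\|\theta\|>0$, and after shrinking it we may assume $|X\theta|\le1$. Hence $\omega_1>0$. Multiplying this $\theta$ by a random sign shows that $S>0$.

**Lemma A.1:** *(i) Each $N_\mu$ is a seminorm with $N_\mu(v)\le|v|$. If $\xi$ is sub-Gaussian, then $\Pr(N_\mu(\xi)>t)\le e^{-t^2}$ for $t\ge1$.*

*(ii) The residual norm $N$ is well defined, and*

$$\|w\|\le8S\max\{1,N(Xw)\}\quad\text{for all }w\in\Theta.$$

**Proof:** (i) The function $\Lambda_\mu$ is even, convex and continuous, and $\Lambda_\mu(v)\le e^{|v|^2/2}$. So $\{\Lambda_\mu\le e\}$ is a closed symmetric convex set containing the Euclidean unit ball, and $N_\mu$ is its gauge.

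Let $\bar\mu$ be the symmetrization of $\mu$. For $t\ge1$, Jensen's inequality gives

$$\Lambda_\mu(\xi/t)^{t^2}\le\int e^{t\langle h,\xi\rangle-t^2|h|^2/2}\,\bar\mu(\mathrm dh).$$

The right side has expectation at most one. The left side exceeds $e^{t^2}$ when $N_\mu(\xi)>t$, so Markov's inequality proves (i).

(ii) By (i), $\varrho(\mu)\ge\omega_1>0$ for all $\mu$, so the choice in Section 2.2 is possible. Let $B=\{w\in\Theta:\|w\|\ge4S\}$, a compact set. We claim that some finitely supported $\mu$ has $\Lambda_\mu(Xw)>e$ for all $w\in B$.

Suppose not. Then $B$ is nonempty. The functions $w\mapsto\Lambda_\mu(Xw)$ form a convex subset of $C(B)$ that is disjoint from the open convex set $\{g:\min_Bg>e\}$. Separate the two sets by the Hahn–Banach theorem. The separating functional is positive, because the second set is stable under adding nonnegative functions. By the Riesz theorem and normalization, there is a random element $w$ of $B$ with $E\Lambda_\mu(Xw)\le e$ for all $\mu$.

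Fix a unit vector $h$ and put $Z=\langle h,Xw\rangle$. Taking $\mu$ to be a point mass gives

$$E\cosh(\lambda Z)\le e^{1+\lambda^2/2}\quad\text{for all }\lambda.$$

For $|\lambda|\ge1$ this is at most $e^{9\lambda^2/2}$. For $|\lambda|\le1$ we use $\cosh(\lambda Z)-1\le\lambda^2(\cosh Z-1)$ to get

$$E\cosh(\lambda Z)\le1+\lambda^2(e^{3/2}-1)\le e^{9\lambda^2/2}.$$

Let $w'$ be $w/3$ times an independent random sign. Then $w'\in\Theta$, $Xw'$ is sub-Gaussian, and $E\|w'\|\ge4S/3$. This contradicts the definition of $S$ and proves the claim.

By compactness of $B$, the measure in the claim can be taken rational. It has $\varrho(\mu)\le4S$, so the chosen measure has $\varrho\le8S$. Apply this bound to $w/\max\{1,N(Xw)\}\in\Theta$. ∎

**Lemma A.2:** $S(X)\le15\,\bar r(X)$.

**Proof:** Let $w$ be a random element of $\Theta$ with $Xw$ sub-Gaussian. If $A$ is an event of positive probability and $v=E(Xw\mid A)$, then

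$$e^{|v|^2}\le E\big(e^{\langle v,Xw\rangle}\mid A\big)\le e^{|v|^2/2}/\Pr(A).$$

Thus $|v|^2\le2\log\{1/\Pr(A)\}$. For a finite partition $\mathcal A$ of the probability space, with Shannon entropy $H(\mathcal A)$ in natural units, it follows that

$$E\,|X\,E(w\mid\mathcal A)|^2\le2H(\mathcal A). \tag{6}$$

Let $K=\max\mathcal K_n$. We construct successively coarser finite partitions $\mathcal A_{2K},\mathcal A_K,\dots,\mathcal A_1$ with

$$H(\mathcal A_k)\le4k, \tag{7}$$

and we write $w_k=E(w\mid\mathcal A_k)\in\Theta$.

*The finest partition.* Let $\mathcal A_{2K}$ be generated by the integers $Z_i=\lfloor\sqrt n\,(Xw)_i\rfloor$, $i\le n$. It is finite because $X\Theta$ is bounded. Sub-Gaussianity gives $E(Xw)_i^2\le1$, so $E|Z_i|\le\sqrt n+1$. Gibbs' inequality, applied with the distribution $2^{-|z|}/3$ on $\mathbb Z$, yields

$$H(Z_i)\le\log3+(\sqrt n+1)\log2\le3\sqrt n.$$

Since $2K>n^2$, (7) holds for $\mathcal A_{2K}$. The vectors $Xw$ and $Xw_{2K}$ lie in the same closed cube of diameter one. Hence $(w-w_{2K})/2\in T(1)$, and

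$$\|w-w_{2K}\|\le2\omega_1. \tag{8}$$

*Halving the entropy.* Suppose that $\mathcal A_{2k}$ satisfies (7), and put

$$\ell=1+\big\lfloor|Xw_{2k}|/\sqrt k\big\rfloor.$$

By (6), $E|Xw_{2k}|^2\le16k$, so $(E\ell^2)^{1/2}\le5$. Also $w_{2k}/\ell\in T(k)$.

Fix $\omega_k'>\omega_k$ and cover $T(k)$ by $2^{k-1}$ balls of radius $\omega_k'$. On each atom of $\mathcal A_{2k}$, let $a$ be the centre of a ball containing $w_{2k}/\ell$. Let $\mathcal A_k$ be generated by the pair $(\ell,a)$. Gibbs' inequality with the distribution $2^{-j}$, $j\ge1$, gives $H(\ell)\le5\log2$. Therefore

$$H(\mathcal A_k)\le(k+4)\log2\le4k.$$

We have $\|w_{2k}-\ell a\|\le\ell\omega_k'$, and both $\ell$ and $a$ are $\mathcal A_k$-measurable. Taking conditional expectations gives $\|w_k-\ell a\|\le\ell\omega_k'$. Hence

$$\big(E\|w_{2k}-w_k\|^2\big)^{1/2}\le10\,\omega_k'. \tag{9}$$

*The coarsest partition.* We have $\|w_1\|\le\omega_1\max\{1,|Xw_1|\}$, and $E|Xw_1|^2\le8$ by (6) and (7). So

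$$\big(E\|w_1\|^2\big)^{1/2}\le3\omega_1. \tag{10}$$

Now write

$$w=w_1+\sum_{k\in\mathcal K_n}(w_{2k}-w_k)+(w-w_{2K}).$$

Combining (8)–(10) and letting $\omega_k'\downarrow\omega_k$ gives $E\|w\|\le15\sum_k\omega_k$. If the loss comes from a semi-inner product, the terms are orthogonal martingale increments, and $E\|w\|^2\le113\sum_k\omega_k^2$. This proves the lemma in both cases. ∎

### Appendix 2. Proof of Theorem 3.1

**Proof of (a):** Constants depend only on $L$. Let $F$ be the distribution function of the errors. By A2 and the Paley–Zygmund inequality,

$$\Pr\big(|\langle x,v\rangle|\ge|v|_\Gamma/2\big)\ge9/(16L),\qquad v\in\mathcal H. \tag{11}$$

*The pilot.* By A1, $f\ge1/(2L)$ on $[-1/(2L^2),1/(2L^2)]$. Therefore

$$E\{\rho_\tau(\varepsilon-r)-\rho_\tau(\varepsilon)\}=\int_0^r\{F(y)-\tau\}\,\mathrm dy\ge c\min(r^2,|r|).$$

On $\Theta$ we have $|\vartheta-\theta|_\Gamma\le2L^{3/2}$. So (11) shows that the excess check risk of $\vartheta$ is at least $c|\vartheta-\theta|_\Gamma^2$.

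The function $\rho_\tau$ is 1-Lipschitz. Let $\sigma_i$ be independent random signs. Symmetrization and contraction bound the expected excess risk of $\tilde\theta$ by

$$2E\sup_{\vartheta\in\Theta}\frac1{n_1}\sum_{i\in I_1}\sigma_i\langle x_i,\vartheta-\theta\rangle\le4L\sqrt{L/n_1}.$$

With $\Delta=|\tilde\theta-\theta|_\Gamma$ we obtain

$$E\Delta^2\le Cn^{-1/2}. \tag{12}$$

*The density estimate.* An $L$-Lipschitz density is bounded by $\sqrt L$. Given the first subsample, $\hat f$ has bias at most $L(n^{-1/4}+\Delta)$ and variance at most $Cn^{-3/4}$. Hence

$$E\big(|\hat f-f(0)|\ \big|\ \tilde\theta\big)\le C(n^{-1/4}+\Delta). \tag{13}$$

In particular, $\Pr\{\hat f<1/(2L)\}\le Cn^{-1/4}$.

*Linearization.* Let $d=X(\theta-\tilde\theta)$. Condition on the first two subsamples and on the predictors in the third. Then $N$ is fixed, and the $\psi_i$ are independent with means $\tau-F(-d_i)$. These means differ from $f(0)d_i$ by at most $Ld_i^2/2$. Thus

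$$\psi-\hat fd=\zeta+b,\qquad|b|\le|\hat f-f(0)|\,|d|+\frac L2\Big(\sum_id_i^4\Big)^{1/2}.$$

Here $\zeta$ has independent centred coordinates, each with range one, so it is conditionally sub-Gaussian by Hoeffding's lemma.

Given the first subsample, $\hat f$ and $d$ are independent, $E|d|^2\le n\Delta^2$ and $E\sum_id_i^4\le Ln\Delta^4$. From (12) and (13),

$$E|b|\le C\big(n^{1/4}E\Delta+n^{1/2}E\Delta^2\big)\le C. \tag{14}$$

Lemma A.1(i) now gives $EN(\zeta+b)\le C$.

Put $w=(\hat\theta-\theta)/2\in\Theta$. By (4) and the triangle inequality, $\hat fN(Xw)\le N(\zeta+b)$. On the event $\hat f\ge1/(2L)$, Lemmas A.1(ii) and A.2 yield

$$\|\hat\theta-\theta\|\le C\,\bar r(X)\max\{1,N(\zeta+b)\}. \tag{15}$$

*From the sample design to $\Gamma$.* Let $\varphi(r)=\min(|r|,1)$ and

$$V=\{v:\ |v|_\Gamma=1,\ \|v\|_{\mathcal H}\le c_0\sqrt n\}.$$

By (11), $E\varphi(\langle x,v\rangle)\ge1/(4L)$ on $V$. Symmetrization and contraction give

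$$E\sup_{v\in V}\Big\{E\varphi(\langle x,v\rangle)-\frac1{n_1}\sum_{i\in I_3}\varphi(\langle x_i,v\rangle)\Big\}\le2c_0\sqrt{Ln/n_1}.$$

Choose $c_0$ so that this is at most $1/(16L)$. By the bounded differences inequality, with probability at least $1-e^{-cn}$ all these empirical averages are at least $1/(8L)$. On this event $|Xv|^2\ge n_1/(8L)^2$ for all $v\in V$.

Any $\vartheta\in\Theta$ has either $|\vartheta|_\Gamma\le L/(c_0\sqrt n)$ or $\vartheta/|\vartheta|_\Gamma\in V$. So on the same event

$$n|\vartheta|_\Gamma^2\le C_1\max\{1,|X\vartheta|^2\}\quad\text{for all }\vartheta\in\Theta,$$

where $C_1\ge1$. It follows that $\{\vartheta\in\Theta:|X\vartheta|^2\le k\}\subset\sqrt{C_1}\,T(k)$ for every $k\ge1$, with $T(k)$ as in (2). Therefore

$$\bar r(X)\le\sqrt{C_1}\,\bar r_n. \tag{16}$$

Part (a) follows from (15), (16) and Markov's inequality. ∎

**Proof of (b):** Choose $k$ with $\omega_k=\underline r_n$. By the definition of $e_k$, the set $T(k)$ contains $Q=2^{k-1}+1$ points whose pairwise distances exceed $\omega_k/2$. Multiply them by $\kappa=(120L)^{-1/2}$. The new points lie in $\Theta$. By A4, the Kullback–Leibler divergence between any two of the corresponding sample laws is at most $4L\kappa^2k=k/30$.

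If $k\ge2$, then $Q\ge3$ and $\log Q\ge k/3$. By Fano's inequality, every test among these laws has average error probability at least

$$1-\frac1{10}-\frac{\log2}{\log3}>\frac14.$$

If $k=1$, Pinsker's inequality also gives an error probability above $1/4$. An estimate within $\kappa\omega_k/4$ of the true point identifies it, which proves (b). ∎

### Appendix 3. Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2:** We use Appendix 2 with the pilot computed over $\Theta_M$. By Lemma A.1(i) and a union bound,

$$\max_lN_l(\zeta)\le t/2+\sqrt{\log M}$$

with probability at least $1-e^{-t^2/4}$. By (14), $|b|\le t/2$ with probability at least $1-C/t$. On these events the true $\theta\in\Theta_l$ satisfies (5).

Since the classes are nested, $\check\theta\in\Theta_l$. Then $w=(\check\theta-\theta)/2$ lies in $\Theta_l$ and $\hat fN_l(Xw)\le t+\sqrt{\log M}$. Apply Lemmas A.1(ii) and A.2, the lower bound on $\hat f$, and (16) for $\Theta_l$. ∎

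**Proof of Theorem 3.3:** Let $\hat\theta$ minimize $N(Y-X\vartheta)$ over $\Theta$. Then $w=(\hat\theta-\theta)/2$ lies in $\Theta$ and $N(Xw)\le N(\xi)$. By Lemma A.1,

$$E\|\hat\theta-\theta\|\le16S\Big(1+\int_1^\infty e^{-t^2}\,\mathrm dt\Big)\le20S.$$

Lemma A.2 bounds this by $300\,\bar r(X)$. The inequality $R_{\mathrm G}\ge c\,\underline r(X)$ is proved exactly as Theorem 3.1(b), since the divergence is now $|X(\theta-\theta')|^2/2$.

For the remaining bound, let $w$ be any random element in the definition of $S$. After multiplying by a random sign we may assume that its law is symmetric. Let $w'$ be an independent copy. Use $w$ as the parameter and $Xw'$ as the noise, so that $Y=X(w+w')$. By exchangeability, every estimator satisfies

$$2E\|\theta^*(Y)-w\|=E\|\theta^*(Y)-w\|+E\|\theta^*(Y)-w'\|\ge E\|w-w'\|\ge E\|w\|.$$

Hence $R_{\mathrm{sg}}\ge S/2$. ∎

### Appendix 4. Proof of Theorem 4.1

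**Proof:** Let $B$ be the matrix with rows $b_1,\dots,b_m$, so that $v=Bu$. With probability tending to one,

$$|v|\ge\sqrt m/2,\qquad\|v\|_1\le m\sqrt q,\qquad\|B\|_{\mathrm{op}}\le3\sqrt m,$$

$$\sum_{i:s_i=0}|\langle b_i,x\rangle|\ge m|x|/2\quad\text{for all }x\perp u.$$

The first three bounds follow from Chebyshev's inequality and the usual bound on the norm of a Gaussian matrix. For a unit $x\perp u$, the last sum has conditional mean $(\sqrt{2/\pi}+o_p(1))m$ given the $s_i$. Its uniform deviation is $O_p(\sqrt{md})$ by symmetrization and contraction. Fix a matrix $B$ with these four properties.

Let $P$ project onto the column space of $B$, and set

$$\Gamma=m^{-3}P+m^{-1}(I-P),\qquad n=m^4.$$

We first show that $\underline r_n\le Cm^{-1/2}$. Every $\boldsymbol\beta\in T(k)$ has $|\boldsymbol\beta|\le\sqrt{k/m}$. For $k>m^2$, the volume bound gives $\omega_k\le C2^{-k/m}\sqrt{k/m}\le Cm^{-1/2}$.

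For $k\le m^2$ we have $|(I-P)\boldsymbol\beta|\le m^{-1/2}$, and so $\|P\boldsymbol\beta\|_1\le2$. Write $P\boldsymbol\beta=tv+Bx$ with $x\perp u$. Looking at the coordinates where $s_i=0$ gives $|x|\le4/m$. Thus $\boldsymbol\beta$ is within $13m^{-1/2}$ of the line $\mathbb Rv$, and

$$\omega_k\le13m^{-1/2}+2^{1-k}\sqrt{k/m}\le14m^{-1/2}.$$

For each remaining vector $b\in\{b_{m+1},\dots,b_{2m}\}$ do the following. Draw an $n\times m$ matrix $X$ with independent $N(0,\Gamma)$ rows, and put $A=XB/(6m)$. With probability tending to one, $\|XP\|_{\mathrm{op}}\le2\sqrt m$ and hence $\|A\|_{\mathrm{op}}\le1$. In that case draw $\xi\sim N(0,I_n)$ and run the procedure on $X$ and

$$y=Ab+(I-AA^{\mathrm T})^{1/2}\xi.$$

Otherwise return zero.

With probability $q$, the vector $b$ comes from the nonzero component. It then has the law of $tu+g$, where $t\sim N(0,1/q-1)$ and $g\sim N(0,I_d)$ are independent. Given $t$ and $X$,

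$$y\sim N(X\boldsymbol\beta,I_n),\qquad\boldsymbol\beta=tv/(6m).$$

With probability bounded away from zero, $1/2\le|t|\sqrt q\le1$. In that case $\|\boldsymbol\beta\|_1\le1$ and $|\boldsymbol\beta|\ge cm^{-1/2+1/20}$. With probability at least $3/4-o(1)$, the procedure then has error at most $Cm^{-1/2+1/40}=o(|\boldsymbol\beta|)$.

Given $B$, the $m$ trials are independent and each succeeds with probability at least $cq$. Since $mq\to\infty$, at least one succeeds with probability tending to one. ∎

### Appendix 5. Proofs of Propositions 5.1 and 5.2

We use two standard facts about entropy numbers in the Euclidean norm. For the Euclidean unit ball of $\mathbb R^d$, volume comparison gives $2^{-(k-1)/d}\le e_k\le4\cdot2^{-(k-1)/d}$. For the unit $\ell_1$ ball of $\mathbb R^d$, $e_k\le C\sqrt{\log(2d)/k}$ [25].

**Proof of Proposition 5.1:** Write $d=2^j$ and $s'=s-1/2$. It suffices to find the order of $\underline r_n$ up to logarithms.

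*Lower bounds.* Take $d\asymp n^{1/(2s+2b+1)}$ and $k=d/2$. Then $T(k)$ contains a Euclidean ball of radius $cd^{-s}$ in $E_j$, so $\omega_k\ge cn^{-s/(2s+2b+1)}$.

Next take $d\asymp n^{1/(2s'+2\nu)}$. Then $T(1)$ contains a single level-$j$ wavelet with coefficient $cd^{-s'}$, chosen inside $E_j$ in case I. Hence $\omega_1\ge cn^{-s'/(2s'+2\nu)}$.

*Upper bounds.* Let $\lesssim$ hide powers of $\log n$, and fix $k\in\mathcal K_n$. The levels with $d>n^{1/s'}$ contribute $O(1/n)$ in total. There remain $J=O(\log n)$ levels. Let $T_j$ be the projection of $T(k)$ on level $j$, and put $a_j=e_{\lceil k/J\rceil}(T_j)$. Taking products of covers gives $\omega_k\le\sum_ja_j+C/n$.

If $k\ge Cd\log^2n$, the volume bound gives $a_j\le1/n$. So assume that $k\lesssim d$, and put $r=\sqrt{k/n}$.

In case I, $T_j$ has radius at most $rd^b$. In case II, decompose $\beta_j\in T_j$ as $u+v$ with $u\perp E_j$ and $v\in E_j$. Then $|u|\le rd^a$, and

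$$|v|\le Cd^{-1/2}\big(\|\beta_j\|_1+\|u\|_1\big)\le C(d^{-s}+rd^a).$$

We still have $|\beta_j|\le rd^b$. Together with the entropy bound for the $\ell_1$ ball, this gives in both cases

$$a_j\lesssim\min\{rd^b,\ d^{-s}\}+\min\{rd^\nu,\ d^{-s'}k^{-1/2}\}.$$

Since $r\lesssim\sqrt{d/n}$, the first minimum is $\lesssim n^{-s/(2s+2b+1)}$. For any $\lambda\in[0,1]$, the second is at most

$$n^{-\lambda/2}\,k^{\lambda-1/2}\,d^{\nu\lambda-s'(1-\lambda)}.$$

If $s'\le\nu$, take $\lambda=s'/(s'+\nu)\le1/2$ to get the bound $n^{-s'/(2s'+2\nu)}$. If $s'>\nu$, take $\lambda=2s/(2s+2\nu+1)>1/2$ and use $k\lesssim d$. This gives $n^{-s/(2s+2\nu+1)}$, which is at most $n^{-s/(2s+2b+1)}$. These bounds match the lower bounds. ∎

**Proof of Proposition 5.2:** For both classes, every element of $T(k)$ satisfies $J\sum_j2^j|\beta_j|^2\le k$.

Consider $\Theta'$. The levels with $2^j>k/32$ have total squared norm at most $32/J$. For a level with $2^j=k2^{-i}$, $i\ge5$, cover its ball by $(3\cdot2^i)^{2^j}$ balls of radius $2^{-i}J^{-1/2}$. The binary logarithm of the size of the product cover is at most $k\sum_{i\ge5}(i+2)2^{-i}=k/2$. Hence $\underline r_n^2\le C/J$.

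The class $\Theta'$ contains the hypercube whose level-$j$ coordinates are $\pm(J2^j)^{-1/2}$. Changing one sign gives a Kullback–Leibler divergence of 2. By Assouad's lemma the minimax expected ISE is at least

$$c\sum_{j<J}2^j(J2^j)^{-1}=c,$$

which proves the first assertion.

Over $\Theta''$, the zero estimator has ISE at most $1/J$. For $k=2^j$ with $j<J$, the set $T(k)$ contains a $k$-dimensional ball of radius $J^{-1/2}$. So $\omega_k\ge J^{-1/2}/2$ for these $J$ values of $k$, and $\bar r_n^2\ge1/4$. This proves the second assertion. ∎
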